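# Exact Penalization of Cubic Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree at most three is minimized subject to linear complementarity constraints by adding a multiple of the complementarity gap to the objective. We assume only that the problem is feasible and that the penalty function is bounded below for some value of the parameter. For all large values, every minimizer of the penalty function then determines an exact solution through one convex program. This extends Mangasarian's theorem for linear objectives, which recovers a solution from two minimizers with a common basis. We also obtain: (i) sharp convergence rates, uniform over possibly unbounded sets of minimizers, (ii) a counterexample in degree four, (iii) for quadratic objectives, polynomial-time recovery from one approximate minimizer at a parameter of polynomial bit length, and (iv) a characterization of the constraint systems for which the minimizers are themselves solutions. The main tool is that a cubic form nonnegative on a polyhedral cone has nonnegative coefficients on each of finitely many subcones that cover it.

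## 1 Introduction

We study the program with equilibrium (linear complementarity) constraints

$$\min_{z=(x,y)\in X} f(z)\quad\text{subject to}\quad x\ge0,\quad w(z):=Mx+Ny+q\ge0,\quad x^Tw(z)=0, \tag{1}$$

where $X\subseteq R^n$ is a polyhedron and $f$ is a polynomial, not necessarily convex. Put

$$g(z):=x^Tw(z),\qquad S_0:=\{z\in X\mid x\ge0,\ w(z)\ge0\},\qquad S:=\{z\in S_0\mid g(z)=0\}.$$

Let $f^*$ be the optimal value of (1) and $S^*$ its solution set. The associated penalty problem is

$$\min_{z\in S_0}P(z,\alpha),\qquad P(z,\alpha):=f(z)+\alpha g(z). \tag{2}$$

Problem (2) can lead to a solution of (1) only if the following holds.

**(A)** $S\neq\emptyset$, and $P(\cdot,\alpha_0)$ is bounded below on $S_0$ for some $\alpha_0\ge0$.

In his work on misclassification minimization, Mangasarian [14, Theorem 3.2] treated linear $f$ bounded below on $S_0$. He showed that for large $\alpha$ the basic minimizers of (2) have the form $z_0+a/\alpha$ with $z_0\in S^*$, so that two minimizers with the same basis reveal $z_0$. For uncoupled constraints he showed that some minimizer already solves (1) [14, Theorem 4.1]. Neither result needs compactness, nondegeneracy or a constraint qualification.

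Results for nonlinear objectives have generally added hypotheses or changed the penalty. Luo, Pang, Ralph and Wu [13] use compactness and fractional powers of a residual. Mangasarian and Pang [16] obtain exact penalties for linear complementarity constraints with nonsmooth residuals, and Le Thi, Pham Dinh and Huynh [12] work with concavity and error bounds. Ralph and Wright [17] analyze (2) locally, near strongly stationary points. On unbounded sets, Jiao, Phạm and Tuyen [10, Theorem 4.1] prove that a distance penalty is exact once it is bounded below. They assume a Palais–Smale type condition at infinity and the Mangasarian–Fromovitz constraint qualification, which the constraints of (1) violate. Gu, Ahmed and Dey [8] obtain penalty weights of polynomial bit length in the different setting of convex mixed-integer quadratic programs.

We show that (A) alone suffices when $\deg f\le3$, and that it does not suffice in degree four. The difficulty is that $f$ is neither Lipschitz nor coercive, so nearly feasible points far from the origin might have values well below $f^*$. A cubic bounded below on a polyhedron is known to attain its minimum [3, 11], but this gives no control of the minimizers as $\alpha$ grows.

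Section 2 supplies that control through a covering theorem for cubic forms (Theorem 2.2). Section 3 contains the main result (Theorem 3.2), its form for linear and quadratic objectives (Corollary 3.3), examples of sharpness, and a polynomial-time recovery procedure (Theorem 3.5). Section 4 determines when no recovery step is needed (Theorem 4.1) and applies this to uncoupled constraints and misclassification minimization. Section 5 concludes.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, $e$ is a vector of ones, and $\operatorname{ri}$ and $\operatorname{aff}$ denote relative interior and affine hull. A polytope is a bounded polyhedron. For a symmetric matrix $B$ and a subspace $L$, "$B\succeq0$ on $L$" means that $d^TBd\ge0$ for all $d\in L$. A cubic form is written $H(v)=T(v,v,v)$ with $T$ symmetric and trilinear. We use Hoffman's bound [9]: the distance from a point to the solution set of a fixed solvable system of linear equations and inequalities is at most a constant times the violation of the system at that point.

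## 2 Nonnegative Cubics on Polyhedra

If $T(v_i,v_j,v_l)\ge0$ for all $i,j,l$, then $H$ is nonnegative on the cone generated by $v_1,\dots,v_k$. For strictly positive forms, every sufficiently fine subdivision provides such certificates [6, 7]; see also [1]. For forms with zeros they need not exist [18]. We show that in degree three they always do. The zero set of a nonnegative cubic form on a polyhedral cone is described in [4, Lemma 3.2], but we also need control away from the zeros.

We begin with thin cones. For vectors $a_1,\dots,a_k$ and $\varepsilon>0$ let

$$C_\varepsilon(a_1,\dots,a_k):=\Big\{\sum_{i=1}^k\tau_ia_i\ \Big|\ \tau_1\ge0,\ \ 0\le\tau_{i+1}\le\varepsilon\tau_i\ \ (i<k)\Big\}.$$

This cone shrinks as $\varepsilon$ decreases. It is generated by $v_j(\varepsilon):=\sum_{i\le j}\varepsilon^ia_i$, $j=1,\dots,k$. For $k=0$ it is $\{0\}$.

**Lemma 2.1** ***Coefficients on a Thin Cone*** *Let the cubic form $H$ be nonnegative on $C_\delta(a_1,\dots,a_k)$ for some $\delta>0$. Then $T(v_I(\varepsilon),v_J(\varepsilon),v_L(\varepsilon))\ge0$ for all indices $I,J,L$ and all sufficiently small $\varepsilon>0$.*

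**Proof** Put $t_{ijl}=T(a_i,a_j,a_l)$. Call a triple *minimal* if it is minimal in the componentwise order among the triples with $t_{ijl}\ne0$. We claim that $t_{ijl}>0$ for every minimal triple.

By symmetry, assume $i\le j\le l$. For $m\le l$ define the weights

$$\omega_m=0\quad(m\le i),\qquad\omega_m=2\quad(i<m\le j),\qquad\omega_m=3\quad(j<m\le l).$$

The triple $(i,j,l)$ has total weight $\omega\le5$. Consider any other triple with $i'\le j'\le l'\le l$ and $t_{i'j'l'}\ne0$. Minimality forces $i'>i$ or $j'>j$. Its weight is at least $2+2+2$ in the first case and at least $3+3$ in the second.

For $0<s\le1$ the point $v=\sum_{m\le l}\delta^ms^{\omega_m}a_m$ lies in $C_\delta(a_1,\dots,a_k)$. Hence

$$0\le H(v)=\nu\,t_{ijl}\,\delta^{i+j+l}s^\omega+O(s^6),$$

where $\nu\in\{1,3,6\}$ counts the orderings of $(i,j,l)$. Dividing by $s^\omega$ and letting $s\downarrow0$ proves the claim.

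Now

$$T(v_I(\varepsilon),v_J(\varepsilon),v_L(\varepsilon))=\sum_{i\le I,\ j\le J,\ l\le L}t_{ijl}\,\varepsilon^{i+j+l}.$$

If this sum has nonzero terms, those with the least exponent come from minimal triples and are therefore positive. They dominate for small $\varepsilon$. □

**Theorem 2.2** ***Finite Covering with Nonnegative Coefficients*** *Let finitely many cubic forms be nonnegative on a polyhedral cone $C\subseteq R^n$. Then $C$ is a finite union of cones, each with generators $v_1,\dots,v_k$ such that $T(v_i,v_j,v_l)\ge0$ for all $i,j,l$ and for each of the forms.*

**Proof** Call a subcone of $C$ *good* if it has such generators. Call a set *covered* if its intersection with $C$ lies in a finite union of good cones. For orthonormal $a_1,\dots,a_k$, let $U_\varepsilon(a_1,\dots,a_k)$ consist of the points $\sum_{i\le k}\tau_ia_i+r$ with

$$\tau_1\ge0,\qquad0\le\tau_{i+1}\le\varepsilon\tau_i\ \ (i<k),\qquad r\perp a_1,\dots,a_k,\qquad\|r\|\le\varepsilon\tau_k.$$

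We show by downward induction on $k$ that, for every orthonormal sequence, this set is covered for some $\varepsilon>0$.

Let $k=n$, so that $U_\varepsilon=C_\varepsilon$. Let $c^Tv\ge0$, with $c\ne0$, be one of the inequalities defining $C$, and let $i$ be the first index with $c^Ta_i\ne0$. On $C_\varepsilon$ we have $c^Tv=\tau_i(c^Ta_i+O(\varepsilon))$. For small $\varepsilon$ the inequality therefore either holds throughout $C_\varepsilon$ or is equivalent there to $\tau_i=\dots=\tau_n=0$. Thus there is a $j\in\{0,\dots,n\}$ such that

$$C\cap C_\varepsilon(a_1,\dots,a_n)=C_\varepsilon(a_1,\dots,a_j)$$

for all small $\varepsilon$. By Lemma 2.1 this cone is good when $\varepsilon$ is small enough.

Let $k<n$, and let $\Sigma$ be the sphere of unit vectors orthogonal to $a_1,\dots,a_k$. For each $a\in\Sigma$ choose $\varepsilon(a)$ such that $U_{\varepsilon(a)}(a_1,\dots,a_k,a)$ is covered. The set

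$$\{b\in\Sigma\mid\|b-(a^Tb)a\|<\varepsilon(a)\,a^Tb\}$$

is an open neighborhood of $a$ in $\Sigma$. Select finitely many of these neighborhoods that cover $\Sigma$, and let $\varepsilon$ be the least of the selected $\varepsilon(a)$.

Given a point $\sum\tau_ia_i+r$ of $U_\varepsilon(a_1,\dots,a_k)$, take a selected $a$ whose neighborhood contains $r/\|r\|$, or any selected $a$ if $r=0$. With $\tau_{k+1}:=a^Tr$ we have

$$0\le\tau_{k+1}\le\varepsilon\tau_k,\qquad\|r-\tau_{k+1}a\|\le\varepsilon(a)\tau_{k+1}.$$

So the point lies in $U_{\varepsilon(a)}(a_1,\dots,a_k,a)$. This completes the induction.

Finally, by compactness of the unit sphere, $R^n$ is the union of finitely many covered sets $U_{\varepsilon(a)}(a)$. □

The first consequence replaces an unbounded polyhedron by finitely many polytopes, for several cubics at once.

**Lemma 2.3** ***Simultaneous Reduction to Polytopes*** *Let $\mathcal H$ be a finite set of polynomials of degree at most three, each bounded below on a nonempty polyhedron $Q$. There is a finite family $\mathcal D$ of polytopes in $Q$ with the following property. Every $z\in Q$ can be written as $z=p+d$, with $p\in\operatorname{ri}\Delta$ for some $\Delta\in\mathcal D$ and $d$ in the recession cone of $Q$, so that for every $h\in\mathcal H$:*

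*(i) $h(p)\le h(z)$.*

*(ii) If $h(p)=h(z)$, then $h(u+td)=h(u)$ for all $u\in\Delta$ and $t\ge0$.*

**Proof** After adding constants, assume that each $h$ is nonnegative on $Q=\{z\mid Az\ge b\}$. The cubic forms $\tau^3h(z/\tau)$ are nonnegative on

$$C=\{(z,\tau)\mid Az\ge\tau b,\ \tau\ge0\},$$

because the points with $\tau>0$ are dense in $C$. Apply Theorem 2.2. Scale each nonzero generator to the form $(p_i,1)$ with $p_i\in Q$, or $(d_j,0)$ with $Ad_j\ge0$. Let $\mathcal D$ consist of the convex hulls of all nonempty sets of the points $p_i$.

Write $(z,1)$ as a combination, with strictly positive weights $\lambda_i,\mu_j$, of some generators of one good cone. Put $p=\sum\lambda_ip_i$ and $d=\sum\mu_jd_j$, and let $\Delta$ be the convex hull of the $p_i$ used. Then $p\in\operatorname{ri}\Delta$.

For a convex combination $u=\sum\lambda_i'p_i$, trilinear expansion expresses $h(u+td)-h(u)$ as a polynomial in $(\lambda',t)$ with nonnegative coefficients. Its value at the strictly positive point $(\lambda,1)$ is $h(z)-h(p)$. This value is nonnegative, and it is zero only if all the coefficients vanish. □

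The second consequence is an error bound whose exponent does not depend on the dimension.

**Lemma 2.4** ***Gradient Error Bound*** *Let $\varphi$ be a polynomial of degree at most three whose minimum on a nonempty polytope $Q$ is zero. There are $\varepsilon,\kappa>0$ such that every $u\in Q$ with $\varphi(u)\le\varepsilon$ satisfies*

$$\operatorname{dist}\big(u,\arg\min_Q\varphi\big)^2\le\kappa\max_{v\in Q}\nabla\varphi(u)^T(v-u).$$

**Proof** As in the preceding proof, $Q$ is a finite union of polytopes $\operatorname{conv}\{p_1,\dots,p_k\}$ on which

$$\varphi\Big(\sum\lambda_ip_i\Big)=\sum_{i,j,l}t_{ijl}\lambda_i\lambda_j\lambda_l\qquad\Big(\lambda\ge0,\ \sum\lambda_i=1\Big),$$

with symmetric coefficients $t_{ijl}\ge0$. It suffices to treat one such polytope and a point $u=\sum\lambda_ip_i$ with $\varphi(u)>0$. Let $\eta$ be the least positive coefficient, and put

$$\theta:=\max\{\min(\lambda_i,\lambda_j,\lambda_l)\mid t_{ijl}>0\}>0.$$

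Then $\eta\theta^3\le\varphi(u)\le\varepsilon$, so a small $\varepsilon$ ensures $k^3\theta\le1/2$.

Set all weights $\lambda_i\le\theta$ to zero and renormalize. Every term of the sum then vanishes. This produces a zero of $\varphi$ in $Q$ within distance $k\theta\operatorname{diam}Q$ of $u$.

At $u$, some term $t_{ijl}\lambda_i\lambda_j\lambda_l$ is at least $\varphi(u)/k^3$. Label it so that $\lambda_i\le\theta$. Then

$$\nabla\varphi(u)^T(p_i-u)=3\sum_{j',l'}t_{ij'l'}\lambda_{j'}\lambda_{l'}-3\varphi(u)\ge3\varphi(u)\Big(\frac1{k^3\theta}-1\Big)\ge\frac{3\eta\,\theta^2}{2k^3}.$$

The two estimates give the result. □

## 3 Cubic Programs with Equilibrium Constraints

Let $\deg f\le3$ and let (A) hold. Apply Lemma 2.3 on $S_0$ to $g$ and $h:=P(\cdot,\alpha_0)$. Fix the resulting family $\mathcal D$, and let $B\subseteq S_0$ be the convex hull of its members. The polytope $B$ does not depend on $\alpha$. Existence of solutions, which also follows from [3, 11], is now immediate.

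**Proposition 3.1** ***Existence of Solutions*** *Problem (1) is solvable, and so is (2) for every $\alpha\ge\alpha_0$.*

**Proof** Passing from $z$ to $p\in B$ increases neither $h$ nor $g$. It therefore does not increase $P(\cdot,\alpha)=h+(\alpha-\alpha_0)g$. It also maps $S$ into $S\cap B$, and $f=h$ on $S$. Both problems thus reduce to compact sets. □

Let $G:=\nabla^2g$. For a nonempty face $F$ of $S_0$, let $L_F$ be the subspace parallel to $\operatorname{aff}F$, and let $\Pi_F$ be the orthogonal projector onto $L_F$. Define

$$K_F:=\{d\in L_F\mid\Pi_FGd=0\},\qquad Z_F:=\{u\in F\mid\Pi_F\nabla g(u)=0\}.$$

The set $Z_F$ is a polyhedron, and any two of its points differ by an element of $K_F$. The *recovery problem* of $F$ is

$$\min_u f(u)\quad\text{subject to}\quad u\in Z_F,\qquad\nabla^2f(u)\succeq0\ \text{ on }K_F. \tag{3}$$

This is a convex program. Its feasible set is convex because $\nabla^2f$ is affine, and $f$ has nonnegative second derivative along every segment in that set. The idea of minimizing a cubic over the region where its Hessian is semidefinite comes from Ahmadi and Zhang [2].

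**Theorem 3.2** ***Exact Recovery from One Minimizer*** *Let $\deg f\le3$ and let (A) hold. There are $\bar\alpha>\alpha_0$ and $\kappa>0$ with the following property. Let $\alpha\ge\bar\alpha$, let $z$ be any solution of (2), and let $F$ be the smallest face of $S_0$ containing $z$. Then:*

*(i) The convex program (3) is solvable, and each of its solutions solves (1). Moreover, $g\ge0$ on $\operatorname{aff}F$ and $F\cap S=Z_F$.*

*(ii) $f^*-\kappa/\alpha\le f(z)\le P(z,\alpha)\le f^*$ and $g(z)\le\kappa/\alpha^2$.*

*(iii) $\operatorname{dist}(z,S^*)\le\kappa/\sqrt\alpha$.*

**Proof** Let $\beta$ bound $|h|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ on $B$. All constants implied by $O(\cdot)$ below are independent of $\alpha$ and $z$.

We first transfer the optimality conditions to $B$. Let $\alpha>\alpha_0$, and write $z=p+d$ with $p\in\operatorname{ri}\Delta$ as in Lemma 2.3. Since $z$ minimizes $h+(\alpha-\alpha_0)g$, part (i) of that lemma forces $h(p)=h(z)$ and $g(p)=g(z)$. Part (ii) then gives

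$$f(u+td)=f(u),\qquad g(u+td)=g(u)\qquad(u\in\Delta,\ t\ge0). \tag{4}$$

In particular, every point $p+td$ with $t\ge0$ solves (2).

The point $z$ is the midpoint of $p$ and $p+2d$, so $p\in F$. Since $p\in\operatorname{ri}\Delta$, it follows that $\Delta\subseteq F$. Since $z\in\operatorname{ri}F$, we have $p+td\in\operatorname{ri}F$ for $0<t\le1$. These points are local minimizers of $P(\cdot,\alpha)$ on $\operatorname{aff}F$. Letting $t\downarrow0$ in their first- and second-order conditions yields

$$\Pi_F\big(\nabla f(p)+\alpha\nabla g(p)\big)=0,\qquad\nabla^2f(p)+\alpha G\succeq0\ \text{ on }L_F. \tag{5}$$

Comparison with a solution of (1) gives $P(p,\alpha)\le f^*$. Consequently,

$$f(p)\le f^*,\qquad g(p)\le\frac{f^*+\beta}{\alpha-\alpha_0},\qquad\|\Pi_F\nabla g(p)\|\le\frac\beta\alpha,\qquad G+\frac\beta\alpha I\succeq0\ \text{ on }L_F. \tag{6}$$

We next determine which pairs $(F,\Delta)$ can occur for large $\alpha$. Associate with each pair the compact set and the continuous function

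$$E:=\{u\in\Delta\mid f(u)\le f^*,\ \nabla^2f(u)\succeq0\text{ on }K_F\},\qquad\rho(u):=g(u)+\|\Pi_F\nabla g(u)\|.$$

The quadratic form of $G$ vanishes on $K_F$, so (5) and (6) show that $p\in E$. If $\rho$ has no zero on $E$, it has a positive lower bound there, and (6) excludes the pair for large $\alpha$. By (6), the pair is also excluded for large $\alpha$ unless $G\succeq0$ on $L_F$. There are finitely many pairs. We may therefore choose $\bar\alpha\ge\alpha_0+1$ so that, for $\alpha\ge\bar\alpha$, we have $G\succeq0$ on $L_F$ and $\rho(z_0)=0$ for some $z_0\in E$.

The point $z_0$ lies in $S$ and satisfies $f(z_0)\le f^*$, so it solves (1). It is also feasible for (3). For $u\in\operatorname{aff}F$,

$$g(u)=\tfrac12(u-z_0)^TG(u-z_0)\ge0,\qquad\Pi_F\nabla g(u)=\Pi_FG(u-z_0). \tag{7}$$

By semidefiniteness these two quantities vanish together, so $F\cap S=Z_F$. Thus the feasible set of (3) lies in $S$ and contains $z_0$. This proves (i).

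Diagonalizing $G$ on $L_F$ in (7) shows that $g(u)=O(\|\Pi_F\nabla g(u)\|^2)$ on $\operatorname{aff}F$. Hence $g(z)=g(p)=O(\alpha^{-2})$ by (6). Let $\hat p$ be the point nearest to $p$ in the polytope $Z_F\cap\Delta$, which contains $z_0$. Hoffman's bound and (6) give

$$\|p-\hat p\|=O(1/\alpha). \tag{8}$$

Since $\hat p\in S$, we obtain

$$f^*\le f(\hat p)\le f(p)+O(1/\alpha)\le f^*+O(1/\alpha). \tag{9}$$

As $f(z)=f(p)$, this proves (ii).

By (7), $\nabla g(p)\perp K_F$. Hence (5) gives

$$\nabla f(p)\perp K_F. \tag{10}$$

For $v\in Z_F\cap\Delta$ we have $v-\hat p\in K_F$. By (8) and (10),

$$\nabla f(\hat p)^T(v-\hat p)=\big(\nabla f(\hat p)-\nabla f(p)\big)^T(v-\hat p)=O(1/\alpha).$$

The function $f-f^*$ has minimum zero on $Z_F\cap\Delta$. By (9), Lemma 2.4 applies to it at $\hat p$ once $\bar\alpha$ is large enough for each of the finitely many pairs. Together with (8), it gives a point $p^*\in S^*\cap\Delta$ with $\|p-p^*\|=O(\alpha^{-1/2})$. By (4), $p^*+d\in S^*$. Its distance from $z$ is $\|p-p^*\|$, which proves (iii). □

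In lower degree the recovery problem reduces to a linear system.

**Corollary 3.3** ***Linear and Quadratic Objectives*** *If $\deg f\le2$, then $\bar\alpha$ and $\kappa$ in Theorem 3.2 can be chosen so that $\operatorname{dist}(z,S^*)\le\kappa/\alpha$, the linear system*

$$u\in F,\qquad\Pi_F\nabla g(u)=0,\qquad\nabla f(u)\perp K_F \tag{11}$$

*is solvable, and each of its solutions solves (1). If $f$ is linear, every point of $Z_F$ solves (1).*

**Proof** By (10), $p$ lies in the compact set $\{u\in E\mid\nabla f(u)\perp K_F\}$. Repeat the exclusion of pairs with this set in place of $E$. For a larger $\bar\alpha$, we obtain a point $z_0\in S^*\cap\Delta$ that satisfies (11).

Any two solutions $u,v$ of (11) differ by an element of $K_F$. Hence

$$f(u)-f(v)=\tfrac12\big(\nabla f(u)+\nabla f(v)\big)^T(u-v)=0,\qquad\text{and likewise}\quad g(u)=g(v). \tag{12}$$

So all solutions of (11) lie in $S^*$.

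Apply Hoffman's bound to (11) with $\Delta$ in place of the condition $u\in F$. By (6) and (10), there is a solution $p^*\in\Delta$ with $\|p-p^*\|=O(1/\alpha)$, and again $p^*+d\in S^*$. For linear $f$, the last condition in (11) does not depend on $u$. □

For $f(z)=c^Tz$, take any $z_0\in Z_F$ and put $a=\alpha(z-z_0)$. Stationarity of $z$ on $F$ gives

$$z=z_0+\frac a\alpha,\qquad\Pi_FGa=-\Pi_Fc,\qquad g(z)=\frac{a^TGa}{2\alpha^2},$$

and $a^TGa$ depends only on $F$. These relations extend those of [14, Theorem 3.2] to every minimizer.

**Example 3.4** ***Sharpness of the Rates and of the Degree*** Let $x,y$ be scalars and let $X=\{y\ge0\}$.

(a) Take $w=x$ and $f=y^3-3xy-2x$. Then $g=x^2$, $f^*=0$ and $S^*=\{0\}$. For fixed $x$ the best $y$ is $\sqrt x$, which leaves $\alpha x^2-2x^{3/2}-2x$. So (A) holds, and the minimizer satisfies $2\alpha x=2+3\sqrt x$. Thus $x\ge1/\alpha$, and

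$$g(z)\ge\alpha^{-2},\qquad\operatorname{dist}(z,S^*)\ge\alpha^{-1/2},\qquad P(z,\alpha)\le P((1/\alpha,0),\alpha)=-1/\alpha.$$

All three rates in Theorem 3.2 are attained.

(b) Take $w=x$ and $f=-2x$. The minimizers have $x=1/\alpha$, so the rate in Corollary 3.3 is attained. Here $f$ is unbounded below on $S_0$. Thus (A) is strictly weaker than the hypothesis of [14], even for linear objectives.

(c) Take $w=1$ and the quartic $f=(xy-1)^2$. Then $g=x$ and $f^*=1$, and (A) holds with $\alpha_0=0$. However, $P((1/y,y),\alpha)=\alpha/y$. For every $\alpha>0$, problem (2) has infimum $0$ and no minimizer. In degree four, even convergence of the optimal values fails.

For quadratic objectives the threshold can be bounded, and an approximate minimizer is enough.

**Theorem 3.5** ***Recovery in Polynomial Time*** *There is a polynomial $\pi$ with the following property. Let (1) have rational data of bit length $\ell$, with $\deg f\le2$ and $S\ne\emptyset$. Let $\alpha\ge2^{\pi(\ell)}$ be rational, with $P(\cdot,\alpha)$ bounded below on $S_0$. From any rational $z\in S_0$ satisfying*

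$$P(z,\alpha)\le f^*+2^{-\pi(\ell)},$$

*an exact solution of (1) can be computed in time polynomial in $\ell$ and the bit lengths of $z$ and $\alpha$.*

**Proof** Call rational data *short* if their bit length is bounded by a fixed polynomial in $\ell$. The value $f^*$ is short, by the argument of Vavasis [19]. Indeed, $S$ is a union of faces of $S_0$, so a solution of (1) is stationary for $f$ on the affine hull of its smallest face. This stationarity condition is a short linear system, and $f$ is constant on its solution set.

Similarly, whenever (11) is solvable, the common value of $f$ on its solutions is short, by (12). Choose a polynomial $\pi_1$ such that any of these values that differs from $f^*$ does so by more than $2^{-\pi_1(\ell)}$. Put $\theta=f^*+2^{-\pi_1(\ell)}$. We shall take $\pi\ge\pi_1$.

We first find a face $F$ that contains a minimizer of $P(\cdot,\alpha)$ over $\operatorname{aff}F$ with value at most $\theta$. Let $F$ be the smallest face containing the current point $z$. Symmetric Gaussian elimination on $\operatorname{aff}F$ produces one of three objects:

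- a direction of negative curvature, whose sign we choose so that its slope at $z$ is nonpositive;
- a direction along which $P(\cdot,\alpha)$ decreases linearly from every point;
- a minimizer $u$ over $\operatorname{aff}F$.

If the third case occurs with $u\in F$, set $z=u$ and stop. Otherwise, move along the direction, or toward $u$, to the relative boundary of $F$. In the first two cases the boundary is reached because $P(\cdot,\alpha)$ is bounded below on $F$. Each move lowers $\dim F$ and does not increase $P(\cdot,\alpha)$, so there are at most $n$ moves.

The bit lengths remain polynomial. Up to sign, the direction $d$ or the point $u$ depends only on $F$ and $\alpha$. Write $\hat z=(z,1)$ and $\hat v=(d,0)$ or $(u,1)$, and let $\sigma$ be the homogenized slack of the blocking constraint. Up to scaling, the move replaces $\hat z$ by $\sigma(\hat z)\hat v-\sigma(\hat v)\hat z$. This is a linear map with entries of polynomial length, and at most $n$ such maps are composed.

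For the final face $F$, consider the statement

$$F\text{ contains a minimizer }u\text{ of }P(\cdot,t)\text{ over }\operatorname{aff}F\text{ with }P(u,t)\le\theta. \tag{13}$$

It holds at $t=\alpha$. Fix a short point $z_F\in\operatorname{aff}F$ and a short basis matrix $V$ of $L_F$. Statement (13) says that $V^T(\nabla^2f+tG)V\succeq0$ and that the system

$$u\in F,\qquad V^T\nabla_zP(u,t)=0,\qquad P(z_F,t)+\tfrac12\nabla_zP(z_F,t)^T(u-z_F)\le\theta$$

is solvable. This system is linear in $u$, with coefficients affine in $t$.

Semidefiniteness is determined by the signs of principal minors. Solvability is determined by the signs of the minors of the augmented system, by Cramer's rule for basic solutions. All these minors are polynomials in $t$ with short coefficients. By Cauchy's root bound, their signs are constant for $t\ge2^{\pi(\ell)}$, for a suitable polynomial $\pi$. Hence (13) holds for every $t\ge\alpha$. Let $u(t)$ be a corresponding minimizer.

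Letting $t\to\infty$ shows that $G\succeq0$ on $L_F$. Two positive semidefinite forms can be diagonalized simultaneously by congruence. So there are affine coordinates $\xi$ on $\operatorname{aff}F$, centered at $z$, in which

$$P(\cdot,\alpha)=a_0+\tfrac12\sum_{j\ge1}a_j\xi_j^2,\qquad g=b_0+\sum_{j\ge1}\big(\tfrac12b_j\xi_j^2+c_j\xi_j\big),\qquad a_j,b_j\ge0\quad(j\ge1).$$

Put $s=t-\alpha>0$. Since $g(u(t))\ge0$,

$$a_0\le a_0+s\,g(u(t))\le P(u(t),t)\le\theta. \tag{14}$$

If $b_j=0$, then $c_j=0$. Otherwise the infimum of $P(\cdot,t)$ on $\operatorname{aff}F$ would be $-\infty$ when $a_j=0$, and at most $a_0+sb_0-s^2c_j^2/(2a_j)$ when $a_j>0$. Both contradict (14) for large $s$.

The coordinates of $u(t)$ therefore satisfy

$$\xi_j=-\frac{sc_j}{a_j+sb_j}\longrightarrow-\frac{c_j}{b_j}\quad(b_j>0),\qquad\xi_j=0\quad(b_j=0<a_j).$$

Neither $f$ nor $g$ depends on the remaining coordinates. The projection of $F$ onto the displayed coordinates is a polyhedron, and so is closed. Hence some $z_0\in F$ has the limiting coordinates.

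By (14), $g(z_0)=0$ and $f(z_0)\le\theta$. The subspace $K_F$ is spanned by the coordinate directions with $b_j=0$, so $z_0$ satisfies (11). The choice of $\theta$ now gives $f(z_0)=f^*$. By (12), every solution of (11) solves (1), and linear programming finds one in polynomial time. □

An exponentially large threshold is unavoidable if the face of a minimizer is to contain a solution. Take $f=x$, $w=1-x$ and $X=\{x\ge2^{-k}\}$ with $k\ge1$. Then $S=\{1\}$, but for every $0\le\alpha<2^k$ the only minimizer of (2) is the infeasible vertex $2^{-k}$.

## 4 Explicit Exactness and Uncoupled Constraints

Call the penalty *explicitly exact* for $f$ if the solution set of (2) equals $S^*$ for all large $\alpha$. Example 3.4(b) shows that this can fail. We now identify the constraint systems for which it never fails.

**Theorem 4.1** ***Characterization of Explicit Exactness*** *Let $S\ne\emptyset$. The following are equivalent.*

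*(i) The penalty is explicitly exact for every $f$ of degree at most three that satisfies (A).*

*(ii) The penalty is explicitly exact for every strongly convex quadratic $f$.*

*(iii) Every face $F$ of $S_0$ that meets $S$ and has $g\ge0$ on $\operatorname{aff}F$ is contained in $S$.*

**Proof** Assume (iii). For large $\alpha$, Theorem 3.2(i) shows that every minimizer $z$ of (2) lies in $S$. Since $f(z)\le f^*$, we have $z\in S^*$. The optimal value of (2) is then $f^*$, so every point of $S^*$ is a minimizer. This proves (i). Statement (i) implies (ii), because a strongly convex quadratic is bounded below.

Suppose that (iii) fails for a face $F$. Choose $z_0\in F\cap S$ and $u\in F$ with $g(u)>0$. Every point of $F\cap S$ minimizes $g$ on $\operatorname{aff}F$. So the affine function

$$\lambda(z):=\nabla g(z)^T(u-z_0)$$

vanishes on $F\cap S$. Let $\sigma$ be an affine function that is nonnegative on $S_0$ and vanishes there exactly on $F$.

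The set $Y=\{z\in S\mid\|z-z_0\|_\infty\le\|\nabla\lambda\|\}$ is a finite union of polytopes. At each of their vertices, either $\sigma>0$ or $\lambda=0$. Hence $\lambda\le\mu\sigma$ on $Y$ for some $\mu\ge0$. On $S\setminus Y$ we have $\lambda(z)\le\|z-z_0\|^2$. Therefore

$$f(z):=\|z-z_0\|^2+\mu\sigma(z)-\lambda(z)$$

is strongly convex and has $f^*=f(z_0)=0$. For every $\alpha$,

$$P\big(z_0+t(u-z_0),\alpha\big)=-2t\,g(u)+t^2\big(\|u-z_0\|^2+\alpha g(u)\big),$$

which is negative for small $t>0$. So (ii) fails. □

Call the constraints *uncoupled* if the variables split into two blocks such that $S_0=S_{01}\times S_{02}$ and $g$ is affine in each block when the other is fixed. This includes the class studied in [14, Section 4]. The objective may couple the blocks in any way.

**Corollary 4.2** ***Uncoupled Constraints*** *Let $\deg f\le3$ and let (A) hold. If the constraints are uncoupled, or if $g$ is concave, then the penalty is explicitly exact.*

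**Proof** Let $F$ be a face that meets $S$ and has $g\ge0$ on $\operatorname{aff}F$. Then $G\succeq0$ on $L_F$. If $g$ is concave, the form of $G$ must vanish on $L_F$. In the uncoupled case $F$ is a product of faces, so $L_F$ is the sum of two subspaces on each of which the form vanishes. Being semidefinite, it again vanishes on $L_F$.

Thus $g$ is affine and nonnegative on $\operatorname{aff}F$, and so it is constant there. The constant is zero because $F$ meets $S$. Theorem 4.1 applies. □

The constraints of Example 3.4(c) are uncoupled, so the degree bound is sharp here too.

Every system (1) can be uncoupled by the lifting used in [15]. This gives a cubic counterpart of the nonsmooth exact penalties of [16].

**Corollary 4.3** ***The Minimum Residual*** *Let $\deg f\le3$, $S\ne\emptyset$ and $m(z):=\sum_i\min\{x_i,w_i(z)\}$. If $f+\alpha_0m$ is bounded below on $S_0$ for some $\alpha_0\ge0$, then $\arg\min_{S_0}(f+\alpha m)=S^*\ne\emptyset$ for all large $\alpha$.*

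**Proof** Introduce vectors $\tau,\tau'\ge0$ with $\tau+\tau'=e$. Minimize $f(z)$ subject to $z\in S_0$ and $\tau^Tx+\tau'^Tw(z)=0$. This is an uncoupled problem of the form (1), and its feasible set projects onto $S$. The minimum of its complementarity gap over $(\tau,\tau')$ is $m(z)$, so it satisfies (A). Apply Proposition 3.1 and Corollary 4.2, and project onto $z$. □

We finish with the application that motivated [14]. Let the rows of $A_+$ and $A_-$ be the points of two classes. Let $\xi$ consist of the normal and the offset of a plane, and put

$$D=\begin{pmatrix}A_+&-e\\-A_-&e\end{pmatrix}.$$

As in [14], point $i$ counts as misclassified when $(D\xi)_i<1$. Consider the constraints

$$0\le r\perp u+D\xi-e\ge0,\qquad0\le u\perp e-r\ge0. \tag{15}$$

They force $r_i=1$ when $(D\xi)_i<1$, and they allow $r_i=0$ otherwise. For fixed $\xi$, the least value of $e^Tr$ is therefore the number of misclassified points. The constraints are uncoupled, with blocks $r$ and $(\xi,u)$.

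Let $\psi$ be any polynomial of degree at most three that is bounded below on a nonempty polyhedron $\Xi$. Consider minimizing

$$e^Tr+\psi(\xi)+\alpha\big(r^T(D\xi-e)+e^Tu\big)$$

subject to $\xi\in\Xi$ and the linear inequalities in (15). By Corollary 4.2, for large $\alpha$ the optimal $\xi$ are exactly those that minimize the misclassification count plus $\psi$ over $\Xi$. The case $\psi=0$ with unrestricted $\xi$ is the problem of [14]. Taking $\psi$ proportional to the squared norm of the normal gives the hard margin loss support vector machine [5].

## 5 Conclusion

For objectives of degree at most three, the bilinear penalty yields an exact solution at a finite parameter whenever the problem is feasible and the penalty is bounded below. The face containing any one minimizer defines a convex program whose solutions solve the original problem. Neither the degree bound nor the convergence rates can be improved. For uncoupled constraints, including those of regularized misclassification minimization, the minimizers are already solutions.

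These results concern global minimizers or near-minimizers of a nonconvex penalty problem, which remain hard to compute in general. For cubic objectives our threshold comes from compactness, and we give no bound on its size. For linear and quadratic objectives it has polynomial bit length, and recovery takes polynomial time.
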